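# Cross-Validated Smoothing of a Distribution Function Is Worse Than No Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the parameter of interest be the value of a distribution function at a point, and let the candidate estimators be integrated kernel density estimators. Van der Laan and Rubin proposed choosing the bandwidth by estimating function based cross-validation, with the aim of improving on the empirical distribution function while retaining its efficiency. We ask whether an improvement takes place, and show that the opposite happens at every fixed distribution with a positive density and a nonzero density derivative at the point. With a fixed number of folds, the selected bandwidth is of order $n^{-2/7}$, and the mean squared error exceeds that of the empirical distribution function by an explicit multiple of $n^{-8/7}$. Leave-one-out cross-validation selects a bandwidth of the optimal order $n^{-1/3}$. It nevertheless increases the mean squared error by at least a multiple of $n^{-4/3}$, for every symmetric log-concave kernel of compact support. In contrast, every sufficiently small deterministic bandwidth lowers the mean squared error. The leave-one-out result rests on a new inequality for the minimizer of an unbiased risk estimate driven by a self-similar Gaussian process.

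## 1. Introduction

Consider estimating a distribution function at a point from $n$ independent and identically distributed observations. The empirical distribution function is efficient, so smoothing it is a matter of second order terms. These terms favor smoothing: a suitable deterministic bandwidth lowers the mean squared error by a multiple of $n^{-4/3}$ ([1], [4], [11]). The best bandwidth depends on the unknown distribution. For integrated squared error, Bowman, Hall and Prvan [2] showed that cross-validation chooses it in an asymptotically optimal way. Giné and Nickl [5] constructed data adaptive smoothers that are efficient to first order in the supremum norm.

Van der Laan and Rubin [14] introduced a cross-validation criterion aimed directly at the parameter of interest, and smoothing the distribution function at a point is one of their principal applications. They show that the $V$-fold bandwidth, after truncation from below, preserves first order efficiency. They leave open whether the truncation is needed. The stated reason for smoothing is to do better than the empirical distribution function, but whether their selector does so appears not to have been examined.

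There is related work on the effect of tuning. Rothenhäusler [12] studies this type of criterion, and an unbiased risk estimate, for finitely many candidates. Dæhlen, Hjort and Hobæk Haff [3] give first order limit theory for smoothly tuned estimators. Maillard [9] describes the local behavior of cross-validation in density estimation, and Hall and Kang [6] point out that cross-validation estimates pointwise risk poorly. Closest to our second result is the work of Tibshirani and Rosset [13] on tuning by unbiased risk estimates. Their risk formula for tuned shrinkage shows a loss far from the origin in fewer than four dimensions. That calculation differentiates an explicit selector, whereas our selector minimizes a random function and can jump. None of these results determines the sign of the second order risk considered here.

We determine this sign for both schemes considered in [14]. The loss occurs at each fixed distribution, and not only along a least favorable sequence as for Hodges' estimator. For $V$-fold cross-validation it comes from noise in the criterion. For leave-one-out cross-validation that noise disappears, and the loss is caused by selection itself.

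Section 2 defines the selector and Section 3 states the results. Section 4 reduces the risk to a Gaussian problem, and Section 5 determines the sign in that problem. We end with a summary. Two auxiliary lemmas are proved in the appendix.

## 2. Estimating function based cross-validation for a distribution function.

Let $O_1,\dots,O_n$ be i.i.d. with distribution $P_0$, density $f$ and empirical distribution $P_n$. Place the point of interest at $0$ and put
$$r=1_{(-\infty,0]},\qquad \psi_0=P_0r,\qquad \sigma^2=\psi_0(1-\psi_0),\qquad \bar r=P_nr .$$
The estimating function is $D(O\mid\psi)=r(O)-\psi$. For a symmetric kernel $K$, let $k(u)=2\int_u^\infty K$. The integrated kernel density estimator with bandwidth $b$ is
$$\hat\Psi_b(P_n)=\bar r+P_ng_b,\qquad g_b(x)=\tfrac12\operatorname{sgn}(x)\,k(|x|/b),\qquad g_0=0 .$$

Let $B_n$ select one of $V\ge2$ folds of equal size, with validation and training distributions $P^1_{n,B_n}$ and $P^0_{n,B_n}$. Following equation (16) of [14], let $b_n$ be the smallest minimizer over $[0,M]$ of
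$$E_{B_n}\big\{P^1_{n,B_n}D(\cdot\mid\hat\Psi_b(P^0_{n,B_n}))\big\}^2. \tag{1}$$
Our object of study is the excess risk over the empirical distribution function,
$$\mathcal R_n=E\{\hat\Psi_{b_n}(P_n)-\psi_0\}^2-\sigma^2/n .$$

We make the following assumptions throughout.

**A1.** $K$ is a symmetric density supported in $[-1,1]$ and nonincreasing on $[0,1]$.

**A2.** $f$ is bounded and differentiable at $0$, with $f(0)>0$ and $f'(0)\ne0$. Moreover, $P_0g_b\ne0$ for $0<b\le M$.

Define
$$\kappa=\int_0^1k,\qquad \rho=\frac1\kappa\int_0^1k^2,\qquad \nu=\frac{f(0)}2,\qquad A=\frac{f'(0)}{\kappa^2}\int_0^1uk(u)\,du .$$
As $b\to0$,
$$P_0g_b\sim A(\kappa b)^2,\qquad \operatorname{Cov}(r,g_b)\sim-\nu\kappa b,\qquad \operatorname{Var}(g_b)\sim\rho\nu\kappa b. \tag{2}$$
The last part of A2 therefore holds for all small $M$. It identifies the bandwidth, and gives $|P_0g_b|\asymp b^2$ on $[0,M]$. Reflecting the data if necessary, we take $A>0$.

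**Benchmark selector.** By (2), a deterministic bandwidth $b\to0$ has excess risk
$$A^2(\kappa b)^4\{1+o(1)\}-(2-\rho)\frac{\nu\kappa b}{n}\{1+o(1)\}.$$
This is eventually negative for every positive sequence with $nb^3\to0$. Its minimum is asymptotic to $-3\{(2-\rho)/4\}^{4/3}\varepsilon_n$, where
$$\varepsilon_n=\nu^{4/3}A^{-2/3}n^{-4/3}.$$

## 3. The risk of the cross-validated estimator.

Let $W$ be a standard Brownian motion, and define
$$Z(s)=\int_0^\infty k(\kappa t/s)\,dW(t)=\int_0^1W(su/\kappa)\,2K(u)\,du,\qquad X(s)=s^2+Z(s).$$
The process $Z$ is self-similar with index $1/2$, and $\operatorname{Var}Z(s)=\rho s$. Put
$$S^*=\arg\min_{s\ge0}\{s^4+Z(s)\},\qquad S=\arg\min_{s\ge0}\{X(s)^2-2s\},$$
$$G=X(S),\qquad m=2S-G^2 .$$
By Lemma 9, both minimizers are almost surely unique and positive, $G\ge0$ and $m>0$.

**Theorem 1:** Let $V$ be fixed, and let $\chi^2$ be independent of $S^*$ and chi-squared with $V-1$ degrees of freedom. Set
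$$a_n=\Big\{\frac{2V\sigma\sqrt\nu}{(V-1)^2A^2n}\Big\}^{2/7}.$$
Then $\kappa b_n/a_n\Rightarrow\chi^{2/7}S^*$, and
$$\frac{\mathcal R_n}{A^2a_n^4}\to E\chi^{8/7}\,E(S^*)^4\in(0,\infty).$$

**Theorem 2:** Let $V=n$ and set $a_n=\{\nu/(A^2n)\}^{1/3}$, so that $A^2a_n^4=\varepsilon_n$. Then $\kappa b_n/a_n\Rightarrow S$. The limit
$$\gamma=EG^2-2\lim_{T\to\infty}E\{GW(T)\}$$
exists, and $\liminf_n\mathcal R_n/\varepsilon_n\ge\gamma$.

The constant $\gamma$ depends only on the kernel. The main step is to find its sign.

**Theorem 3:** If $\rho\ge1/2$, and in particular if $K$ is log-concave, then $\gamma>1/30$.

This covers the uniform kernel used in [14], as well as the triangular, Epanechnikov, biweight and triweight kernels.

### 3.1. *Asymptotic implications.*

Under either scheme, for these kernels, the cross-validated estimator has a larger mean squared error than the empirical distribution function for all large $n$. In terms of deficiency [7], the benchmark selector saves order $n^{2/3}$ observations. Leave-one-out cross-validation wastes at least order $n^{2/3}$ observations, and $V$-fold cross-validation wastes order $n^{6/7}$.

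The limit laws also give $nb_n\to\infty$ in probability. This is the property left open before Theorem 3 of [14], so under A1 and A2 their truncation is unnecessary.

Finally, Theorem 2 holds with the same proof for the unbiased risk criterion $(P_ng_b)^2+2n^{-1}P_n\{(r-\bar r)g_b\}$. Up to an additive constant, this is criterion (3) of [12] with plug-in variances.

## 4. Proof of Theorems 1 and 2.

We write $\|\cdot\|_q$ for the $L^q$ norm, and $\lesssim$ for inequality up to a constant free of $n$, $L$ and $T$. Let $e_b(x)=\operatorname{sgn}(x)1\{|x|\le b\}$, so that $g_b=\int_0^1e_{bu}K(u)\,du$. We use two standard facts about the empirical process on intervals ([15], Theorems 2.14.1 and 2.11.22). First, for $q\ge2$ and $L\ge1/n$,
$$\Big\|\sup_{b\le L}|(P_n-P_0)e_b|\Big\|_q\lesssim\sqrt{L/n},\qquad \|P_n1_{[-L,L]}\|_q\lesssim L. \tag{3}$$
Second, if $a_n\to0$ and $na_n\to\infty$, then locally uniformly in $t$,
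$$\tfrac12\{n/(\nu a_n)\}^{1/2}(P_n-P_0)e_{a_nt}\Rightarrow W(t). \tag{4}$$
The convergence is joint with that of the normalized $(P_n-P_0)r$ and $(P_n-P_0)1_{[-a_nT,a_nT]}$, whose centered normal limits are independent of $W$.

**Step 1: The criterion.** Let $P_v$ be the empirical distribution of fold $v$, and put
$$\Delta(b)=P_ng_b,\qquad x_v=(P_v-P_n)r,\qquad \delta_v(b)=(P_v-P_n)g_b .$$
The residual in fold $v$ is $\{Vx_v+\delta_v(b)\}/(V-1)-\Delta(b)$. Hence (1), minus its value at $b=0$, equals
$$C(b)=\Delta(b)^2+\frac{2}{(V-1)^2}\sum_vx_v\delta_v(b)+\frac1{V(V-1)^2}\sum_v\delta_v(b)^2. \tag{5}$$
For $V=n$ this is $C_{\bar r}(b)$, where
$$C_p(b)=\Delta(b)^2+\frac{2n}{(n-1)^2}P_n\{(r-p)g_b\}+\frac{P_n\{g_b-\Delta(b)\}^2}{(n-1)^2}. \tag{6}$$
Let $\tilde b_n$ be the smallest minimizer of $C_{\psi_0}$ on $[0,M]$. The difference $C_{\bar r}-C_{\psi_0}$ is a negative multiple of $(\bar r-\psi_0)\Delta$. Comparing the two minimizers therefore gives
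$$(\bar r-\psi_0)\Delta(b_n)\ge(\bar r-\psi_0)\Delta(\tilde b_n). \tag{7}$$

**Step 2: Limit laws.** Put $b=a_ns/\kappa$. Convergence in this step is locally uniform in $s$.

For fixed $V$ we have $na_n^3\to\infty$, so (2) and (4) give $\Delta(b)/(Aa_n^2)\to s^2$ in probability. The last term of (5) is $O_P(a_n/n)=o_P(a_n^4)$. Since $\sum_vx_v=0$, the middle sum equals $\sum_vx_v(P_v-P_0)g_b$. Applying (4) in each fold yields
$$\frac{C(b)}{A^2a_n^4}\Rightarrow s^4+\sum_v(N_v-\bar N)Z_v(s),$$
where the $N_v$ are standard normal, the $Z_v$ are copies of $Z$, and all are independent. The limit has the law of $s^4+\chi Z(s)$. By self-similarity, its minimizer has the law of $\chi^{2/7}S^*$.

For $V=n$ we have $Aa_n^2=(\nu a_n/n)^{1/2}$, so $\Delta(b)/(Aa_n^2)\Rightarrow X(s)$. Also $P_n\{(r-p)g_b\}/a_n\to-\nu s$ in probability, uniformly in $p\in[0,1]$. The last term of (6) is negligible. Thus, for both $p=\bar r$ and $p=\psi_0$,
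$$C_p(b)/(A^2a_n^4)\Rightarrow X(s)^2-2s .$$

Lemma 4 below shows that the rescaled minimizers are tight. The argmax continuous mapping theorem ([15], Theorem 3.2.2) now gives the stated limit laws, jointly with the value of $\Delta$ at the minimizer. The fourth moment bound in Lemma 4 then gives
$$\frac{E\Delta(b_n)^2}{A^2a_n^4}\to
\begin{cases}E\chi^{8/7}E(S^*)^4,&V\text{ fixed},\\ EG^2,&V=n.\end{cases} \tag{8}$$

**Step 3: Localizing the cross term.** We have
$$\mathcal R_n=E\Delta(b_n)^2+2E\{(\bar r-\psi_0)\Delta(b_n)\}. \tag{9}$$
The Cauchy–Schwarz inequality is too crude for the second term, so we condition on the data near $0$.

Work with $C$ when $V$ is fixed, and with $C_{\psi_0}$ when $V=n$. Let $\Delta^L$ be the value of $\Delta$ at the smallest minimizer over $[0,L\wedge M]$. Let $\mathcal F_L$ be generated by the variables $O_i1\{|O_i|\le L\}$. Put $\mathcal G_L=\mathcal F_L\vee\sigma(x_1,\dots,x_V)$ for fixed $V$, and $\mathcal G_L=\mathcal F_L$ for $V=n$. Then $\Delta^L$ is $\mathcal G_L$-measurable.

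Write $\xi_L=E(\bar r-\psi_0\mid\mathcal G_L)$, and $L_j=2^jTa_n$ with $T\ge1$. Telescoping and applying Lemmas 4 and 5,
$$\begin{aligned}
\big|E\{(\bar r-\psi_0)\Delta^\infty\}-E\{\xi_{L_0}\Delta^\infty\}\big|
&=\Big|\sum_{j\ge0}E\{(\xi_{L_{j+1}}-\xi_{L_0})(\Delta^{L_{j+1}}-\Delta^{L_j})\}\Big|\\
&\lesssim\sum_{j\ge0}\sqrt{L_j/n}\,\frac{a_n^3}{L_j}\lesssim T^{-1/2}a_n^2\sqrt{a_n/n}.
\end{aligned}\tag{10}$$

**Step 4: Conclusion.** For fixed $V$, take $T=1$. Lemmas 4 and 5 and (10) show that the cross term in (9) is $O(a_n^2\sqrt{a_n/n})=o(a_n^4)$. With (8), this proves Theorem 1.

For $V=n$, let $p_L=P_0(O\le0\mid|O|>L)$. Then
$$E(\bar r-\psi_0\mid\mathcal F_L)=(P_n-P_0)\big\{-\tfrac12e_L+(\tfrac12-p_L)1_{[-L,L]}\big\}. \tag{11}$$
By (4), $\xi_{L_0}/(Aa_n^2)$ converges to $-W(T)$ plus a centered normal variable independent of $W$. The moment bounds in Lemmas 4 and 5 give uniform integrability, so
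$$E\{\xi_{L_0}\Delta(\tilde b_n)\}/\varepsilon_n\to-E\{GW(T)\}.$$
By (10), every limit point of $E\{(\bar r-\psi_0)\Delta(\tilde b_n)\}/\varepsilon_n$ is within $O(T^{-1/2})$ of $-E\{GW(T)\}$, for every $T\ge1$. Hence the limits in $n$ and in $T$ both exist and agree. Theorem 2 follows from (7), (8) and (9). □

### 4.1. *Lemmas for Theorems 1 and 2.*

**Lemma 4:** *For each of the criteria $C$ with fixed $V$, $C_{\bar r}$ and $C_{\psi_0}$, the minimizer is $O_P(a_n)$. For $L\ge a_n$,*
$$\|\Delta^{2L}-\Delta^L\|_4\lesssim a_n^3/L,\qquad \|\Delta^L\|_4\lesssim a_n^2 .$$

**Proof:** Let $a_n\le L<M$; for $L\ge M$ the difference vanishes. Let $U=\sup_{b\le2L}|(P_n-P_0)g_b|$, and let $J$ be the supremum over $b\le2L$ of the absolute middle term in (5) or (6). By (3), $\|U\|_q\lesssim\sqrt{L/n}$. Likewise $\|J\|_q\lesssim\sqrt L/n$ for fixed $V$, and $\|J\|_q\lesssim L/n$ for $V=n$. In both cases,
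$$\|U\|_q\lesssim L^2(a_n/L)^{3/2},\qquad \|J\|_q\lesssim L^4(a_n/L)^3 .$$

The criterion vanishes at $0$ and its last term is nonnegative. Also $|P_0g_b|\ge c_0L^2$ on $[L,M]$ for some $c_0>0$. Thus a minimizer can lie in $(L,2L]$ only if $U\ge c_0L^2/2$ or $J\ge c_0^2L^4/4$. By Markov's inequality, this event has probability $\lesssim(a_n/L)^{24}$.

Off this event, $\Delta^{2L}=\Delta^L$. Moreover $\|\sup_{b\le2L\wedge M}|\Delta(b)|\|_8\lesssim L^2$. Hölder's inequality gives the first bound. Summing over dyadic $L$ gives the other two claims. □

**Lemma 5:** *For $L\ge1/n$ we have $\|\xi_L\|_2\lesssim\sqrt{L/n}$.*

**Proof:** For $V=n$ this follows from (11). Let $V$ be fixed. Since $\|\bar r-\psi_0\|_2\le n^{-1/2}$, we may assume $P_0[-L,L]\le\frac14\min(\psi_0,1-\psi_0)$. Then $p_L$ is bounded away from $0$ and $1$.

Let $n_v$ count the observations of fold $v$ outside $[-L,L]$, and let $Y_v$ count those below $-L$. We may discard the $\mathcal F_L$-measurable event that some $n_v<n/(2V)$, which has exponentially small probability. Given $\mathcal F_L$, the $Y_v$ are independent $\operatorname{Bin}(n_v,p_L)$ variables, and $\mathcal G_L$ adds only the differences $Y_v-Y_1$.

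Put $u_v=Y_v/n_v-p_L$. Reweighting by $\prod_v(1+u_v/p_L)$ changes the law of $(Y_v)$ to that of $(Y'_v+1)$, where the $Y_v'$ are independent $\operatorname{Bin}(n_v-1,p_L)$ variables. Reweighting by $\prod_v\{1-u_v/(1-p_L)\}$ changes it to that of $(Y_v')$. The differences have the same law in both cases. Therefore the two weights have the same conditional expectation given $\mathcal G_L$. Expanding the products and using $|u_v|\le1$ gives
$$\Big\|E\Big(\sum_vu_v\Bigm|\mathcal G_L\Big)\Big\|_2\lesssim\sum_v\|u_v\|_4^2\lesssim1/n .$$

Now $\bar r-\psi_0$ is the sum of (11) and $\sum_v(n_v/n)u_v$. The ratios $n_v/n$ are within $O(n^{-1/2})$ of a common constant in $L^4$. Hence $\xi_L$ differs from (11) by $O(1/n)$ in $L^2$. □

## 5. Proof of Theorem 3.

If $K$ is log-concave, so is $k$. Then $k(u)^2\ge k(2u)$, which gives $\rho\ge1/2$. Put $\alpha=2/(3\rho)$. By Lemma 10 and the assumption, $1\le\alpha\le4/3$.

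We need an upper bound for $E\{GW(T)\}$. By the Cameron–Martin formula, this is the derivative of $EG$ when a drift is added to $X$. Lemma 7 compares that drift with two others whose effects can be computed, one by Gaussian integration by parts and one by scaling. The resulting bound is singular when $m$ is small, and there we use the cruder Lemma 6. Perturbing the drift to study a Gaussian maximizer is a known device (see [10]), as is integration by parts under a Gibbs measure (see [16]).

**Step 1: A lower bound for $\gamma$.** Call $\theta:\mathbb R\to[0,1]$ a *cutoff* if it is $C^1$ and nondecreasing, $\theta(0)=0$, and $\theta'$ has compact support in $(0,\infty)$. Below, $\theta$ and $\theta'$ are evaluated at $m$.

Let $\Lambda$ be smooth with values in $[0,1]$, equal to $1$ on $[0,\kappa/4]$ and to $0$ on $[\kappa/2,\infty)$. Apply Lemma 7 to
$$H(s,x)=(x^2+\epsilon)^{1/2}\,\theta(2s-x^2)\,\Lambda(s/T).$$
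Let $\epsilon\to0$ and then $T\to\infty$. The terms caused by $\Lambda$ vanish because $S$ has all moments. Using $E(GS^2\mid m)=m/3$ from Lemma 9, we get
$$\limsup_{T\to\infty}E\{\theta GW(T)\}\le E\Big\{\alpha\theta\Big(G^2-\frac m3\Big)+\frac G{9S}(\theta-2m\theta')\Big\}.$$
Adding the bound of Lemma 6 gives
$$\gamma\ge E\Big[-(1-\theta)m+\theta\Big\{\frac{2\alpha}3m-(2\alpha-1)G^2\Big\}-4\theta'G^2S-\frac{2G}{9S}(\theta-2m\theta')\Big]. \tag{12}$$

**Step 2: Conditioning on $m$.** Since $2S=m+G^2$, the arithmetic–geometric mean inequality gives
$$S^2\ge mG^2,\qquad S^2\ge\frac{4}{3\sqrt3}\,Gm^{3/2}.$$
Put $m_0=3^{-2/3}$. The first inequality gives $G^3\le GS^2/m$, so $E(G^3\mid m)\le1/3$. Using both inequalities, Jensen's inequality and $E(GS^2\mid m)=m/3$, we obtain
$$\frac GS\le\frac1{\sqrt m},\qquad E(G^2S\mid m)\le\frac{\sqrt m}3,\qquad E(G^2\mid m)\le\min\Big(m_0,\frac{\sqrt3}{4\sqrt m}\Big). \tag{13}$$

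Inequality (12) extends to $\theta(m)=\min(1,\sqrt{m/m_0})$, with $\theta'=0$ on $[m_0,\infty)$. To see this, use the cutoffs $\int_0^m\iota_j\theta'$, where the $\iota_j$ are continuous, have compact support in $(0,m_0)$, and increase to $1_{(0,m_0)}$. Dominated convergence applies by (13).

For $m<m_0$ we have $\theta=2m\theta'$ and $m=m_0\theta^2$. By (13), the conditional expectation of the integrand in (12) is then at least
$$m_0\Big\{\Big(1+\frac{2\alpha}3\Big)\theta^3-\theta^2-(2\alpha-1)\theta-2\Big\}\ge-(0.69+0.57\alpha). \tag{14}$$
Both sides are affine in $\alpha$, so it suffices to check $\alpha=1$ and $\alpha=4/3$. The minima occur at $\theta=(1+\sqrt6)/5$ and $\theta=(3+\sqrt{94})/17$, and exceed $-1.259$ and $-1.450$, respectively.

For $m\ge m_0$, the conditional expectation is at least $\max\{h_1(m),h_2(m)\}$, where
$$h_1(m)=\frac{2\alpha m}3-(2\alpha-1)m_0-\frac2{9\sqrt m},\qquad
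h_2(m)=\frac{2\alpha m}3-\frac{(2\alpha-1)\sqrt3}{4\sqrt m}-\frac2{9\sqrt m}.$$
Define $h=-(0.69+0.57\alpha)$ on $[0,m_0)$ and $h=\max(h_1,h_2)$ on $[m_0,\infty)$. This function is nondecreasing, and we have shown that $\gamma\ge Eh(m)$. Lemma 8 completes the proof. □

### 5.1. *Lemmas for Theorem 3.*

Let $\ell(s)=\operatorname{Cov}\{Z(s),W(T)\}=\int_0^Tk(\kappa t/s)\,dt$. This function is nonnegative and nondecreasing. It satisfies $\ell(s)\le s$, with equality for $s\le\kappa T$.

The first lemma is a form of the nonnegativity of excess degrees of freedom studied in [13].

**Lemma 6:** *For every cutoff $\theta$ and every $T$,*
$$E\{(1-\theta)GW(T)\}\le E\{(1-\theta)S+2\theta'G^2S\}.$$

**Proof:** Let $S_\epsilon,G_\epsilon,m_\epsilon$ correspond to the process $X+\epsilon\ell$, with $\epsilon>0$.

For $s>S$ we have $X(s)>G\ge0$. Indeed, $X(s)^2>G^2$ by the definition of $S$, and a negative value would be followed by a zero with a smaller criterion. The perturbation therefore increases the criterion at least as much at $s$ as at $S$, so $S_\epsilon\le S$.

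Evaluating the perturbed criterion at $S$ gives $m_\epsilon\ge2S-(G+\epsilon S)^2$. Hence $G_\epsilon\le G+\epsilon S$, and
$$\{1-\theta(m_\epsilon)\}G_\epsilon\le\big\{1-\theta\big(2S-(G+\epsilon S)^2\big)\big\}(G+\epsilon S),$$
with equality at $\epsilon=0$. Take expectations and right derivatives at $0$. By the Cameron–Martin formula, the derivative on the left is $E\{(1-\theta)GW(T)\}$. □

**Lemma 7:** *Let $H(s,x)\ge0$ be $C^1$ with compact support in $(0,\kappa T)\times\mathbb R$. With $H$ and its partial derivatives evaluated at $(S,G)$,*
$$E\{HW(T)\}\le E\Big\{\alpha H\cdot(G-S^2)+\frac{2H-2SH_s-GH_x}{9S}\Big\}.$$

**Proof:** For $\lambda>0$, let $\omega$ be the random probability density on $(0,\infty)$ proportional to $\exp[\lambda\{s-X_+(s)^2/2\}]$, where $X_+=\max(X,0)$. Let $\langle\cdot\rangle$ denote averaging over independent draws $s,s'$ from $\omega$, with $H$ evaluated at $(s,X(s))$.

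Let $\zeta$ be as in Lemma 9. The normalizing constant of $\omega$ is at least a multiple of $(1+\zeta)^{-4}$, as one sees by integrating over $s\le(1+\zeta)^{-4}$. Beyond a multiple of $1+\zeta$, the exponent is at most a negative multiple of $s^4$. Thus the moments of $\omega$, and its values on bounded sets, are bounded by polynomials in $\zeta$. These bounds hold locally uniformly in $\lambda$ and under the perturbations below. They justify the differentiations under the expectation that follow.

For a function $\eta(s,s')$, define the linear functional
$$I(\eta)=E\Big\langle H_x\,\eta(s,s)+\lambda H\big\{X_+(s')\eta(s,s')-X_+(s)\eta(s,s)\big\}\Big\rangle .$$
It is obtained by differentiating $H(s,X(s))\omega(s)$ along the perturbation $X+\epsilon\eta(s,\cdot)$, integrating over $s$, and taking expectations.

Let $R$ be the covariance function of $Z$. Gaussian integration by parts gives
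$$I\big(\ell(s')\big)=E\{W(T)\langle H\rangle\},\qquad I(R)=E\langle H\cdot(X(s)-s^2)\rangle. \tag{15}$$

Next let $F=H/(3s)$, and let $\Gamma(\beta,\lambda)$ be $E\langle F\rangle$ computed for the process $\beta s^2+Z(s)$. Then $I(s'^2/(3s))=\partial_\beta\Gamma(1,\lambda)$. With $c=\beta^{-2/3}$, self-similarity shows that $\Gamma(\beta,\lambda)$ equals $E\langle F(cs,\sqrt c\,X(s))\rangle$ computed at parameters $(1,c\lambda)$. Differentiating at $\beta=1$,
$$I\Big(\frac{s'^2}{3s}\Big)=E\Big\langle\frac{2H-2sH_s-X(s)H_x}{9s}\Big\rangle-\frac23\lambda\,\partial_\lambda\Gamma(1,\lambda). \tag{16}$$

Now take
$$\eta(s,s')=\alpha R(s,s')+\frac{s'^2}{3s}-\ell(s').$$
By Lemma 10, $\eta\ge0$ everywhere, and $\eta(s,s)=0$ for $s\le\kappa T$. Consequently
$$I(\eta)=\lambda E\langle HX_+(s')\eta(s,s')\rangle\ge0 .$$

As $\lambda\to\infty$, $\omega$ converges weakly to the point mass at $S$, almost surely, by Lemma 9. In particular, $\Gamma(1,\lambda)$ converges. By the mean value theorem, there are $\lambda_j\to\infty$ with $\lambda_j\partial_\lambda\Gamma(1,\lambda_j)\to0$. Substitute (15) and (16) in $I(\eta)\ge0$ and pass to the limit along $\lambda_j$. □

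**Lemma 8:** *For $1\le\alpha\le4/3$ we have $Eh(m)>1/30$.*

**Proof:** We first bound $m$ stochastically by a function of one normal variable. For $0<w\le1$, put
$$s=\Big(\frac{2-w^2}{3w}\Big)^{2/3},\qquad z=w-s^{3/2}=\frac{4w^2-2}{3w},\qquad \mu(z)=(2-w^2)s .$$
As $w$ increases, $z$ runs over $(-\infty,2/3]$. Differentiation gives
$$\mu'(z)=-2sw=-\{\tfrac89w(2-w^2)^2\}^{1/3}. \tag{17}$$
Also $\mu(2/3)=m_0$. Set $\mu(z)=0$ for $z>2/3$.

If $Z(s)\le z\sqrt s$, then $X(s)\le w\sqrt s$, and Lemma 9(b) gives $m\ge\mu(z)$. Hence $m$ is stochastically at least $\mu(\sqrt\rho N)$, where $N$ is standard normal. It follows that $Eh(m)\ge Eh(\mu(\sqrt\rho N))$.

By (17), $|\mu'|$ is unimodal with maximum below $1.13$, and $|\mu'(0)|>1.12$. We also have $\mu(0)=3\cdot2^{-4/3}>1.19$ and $\mu(-14/9)=(17/9)^{5/3}>2.88$. Therefore
$$\mu(z)\ge1.19-1.13z\ \text{ on }[0,\tfrac23],\qquad \mu(z)\ge1.19-1.08z\ \text{ on }[-\tfrac{14}9,0].$$
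For the second bound, the difference of the two sides is positive at both endpoints and has no interior minimum.

At four points, these linear bounds give the following lower bounds, valid for each branch listed.

| $z$ | bound on $\mu$ | branch | $\alpha=1$ | $\alpha=4/3$ |
|---|---|---|---|---|
| $2/3$ | $1.31/3$ | $h_1$ | $-0.526$ | $-0.750$ |
| $1/3$ | $2.44/3$ | $h_1,h_2$ | $-0.185$ | $-0.325$ |
| $0$ | $1.19$ | $h_2$ | $0.192$ | $0.192$ |
| $-3/2$ | $2.81$ | $h_2$ | $1.482$ | $1.934$ |

Each $h_i$ is increasing and concave on $(0,\infty)$, and affine in $\alpha$. Checking the endpoints of the three intervals in the table therefore proves
$$h(\mu(z))\ge\begin{cases}
-(0.69+0.57\alpha),&z>2/3,\\
0.11-\alpha z,&0<z\le2/3,\\
0.19+0.86\,\alpha\min(|z|,3/2),&z\le0.
\end{cases}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $t=2/(3\sqrt\rho)=\alpha\sqrt\rho$, so that $\alpha=3t^2/2$ and $\sqrt{2/3}\le t\le\sqrt{8/9}$. Integrating the last display,
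$$\begin{aligned}
Eh(m)\ge{}&0.095+0.11\{\Phi(t)-\tfrac12\}+t\varphi(t)-t\{0.14\,\varphi(0)+0.86\,E(N-\tfrac94t)_+\}\\
&-(0.69+0.855t^2)\{1-\Phi(t)\}.
\end{aligned}$$

The second and third terms increase on this range, so they are at least $0.032$ and $0.233$. Since $E(N-\frac94t)_+<0.0131$, the fourth term is at least $-0.064$.

The product in the last term decreases in $t$. Indeed, the logarithmic derivative of its first factor is below $1.12$, while $\varphi/(1-\Phi)>1.37$ on this range. The product is thus at most its value at $t=\sqrt{2/3}$, which is below $0.262$. Altogether,
$$Eh(m)\ge0.095+0.032+0.233-0.064-0.262=0.034>1/30 .\qquad\square$$

## 6. Summary

Estimating function based cross-validation smooths the empirical distribution function at a point without affecting its first order efficiency, but it raises the mean squared error. For a fixed number of folds we found the limit law of the bandwidth and the exact leading term of the loss. For leave-one-out cross-validation we found the limit law and showed that the loss is at least of the order of the benchmark selector's gain. Unbiased risk estimation, and a selected bandwidth of the correct order, are therefore not enough to recover any of that gain.

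The leave-one-out result is a lower bound. We have not proved a matching upper bound, and the constant $1/30$ is not claimed to be sharp. We have not treated intermediate growth of $V$, points at which $f'$ vanishes, or the sign of $\gamma$ when $\rho<1/2$.

## Appendix.

### Some useful lemmas

**Lemma 9:** *The variable $\zeta=\sup_{s>0}|Z(s)|/(s^{1/4}+s)$ has all moments, and the following hold almost surely.*

*(a) $S^*$ is unique and positive.*

*(b) $S$ is unique, $G\ge0$ and $m>0$. Replacing $X$ by $X_+$ changes neither the minimizer nor the minimum of $X(s)^2-2s$. The variables $S^*,S,G,m$ have all moments.*

*(c) $E(GS^2\mid m)=m/3$.*

**Proof:** The first claim follows from the law of the iterated logarithm for $W$ and Fernique's theorem. Both criteria vanish at $0$ and are positive beyond a multiple of $1+\zeta$. This gives the existence of the minimizers and the moment bounds.

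The event that $Z(s)<-\sqrt s$ for arbitrarily small $s$ has positive probability by self-similarity. It has probability one by Blumenthal's zero-one law. Thus $S^*>0$, and $X$ takes negative values.

A continuous Gaussian process on a $\sigma$-compact metric space, whose increments have nonzero variance, almost surely does not attain its infimum at two points ([8], Lemma 2.6). This proves (a).

If $X(s)<0$, then $X$ has a later zero, at which the criterion is strictly below $-2s$. Hence $m>0$, every minimizer has $X\ge0$, and $X$ may be replaced by $X_+$.

Define $m(\beta)=\max_s[2s-\{\beta s^2+Z(s)\}^2]$ for $\beta>0$. It is locally Lipschitz, with a constant polynomial in $\zeta$. Self-similarity gives $m(\beta\,\cdot)\overset d=\beta^{-2/3}m(\cdot)$. By Fubini's theorem and this scaling, $m(\cdot)$ is almost surely differentiable at $1$.

Every maximizer $s$ at $\beta=1$ then satisfies $m'(1)=-2s^2\sqrt{2s-m}$. The right side is strictly monotone in $s$, so $S$ is unique, and $m'(1)=-2GS^2$.

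Finally, for $F\in C^1$ with bounded derivative, differentiate $EF(m(\beta))=EF(\beta^{-2/3}m)$ at $\beta=1$. This gives $E\{F'(m)(GS^2-m/3)\}=0$, which proves (c). □

**Lemma 10:** *Under A1, $\alpha=2/(3\rho)$ satisfies $\alpha\ge1$. For all $s,s'>0$,*
$$\alpha R(s,s')+\frac{s'^2}{3s}\ge s',$$
*with equality when $s=s'$.*

**Proof:** Let $c(\tau)=\frac32e^{-|\tau|/2}-\frac12e^{-3|\tau|/2}$. Direct integration gives
$$\int_0^\infty(1-t/b)_+(1-t/b')_+\,dt=\tfrac13\sqrt{bb'}\;c\{\log(b'/b)\}.$$
By A1, $k$ is convex, so it is a mixture of the functions $(1-u/y)_+$ with $0<y\le1$. Hence there is a finite symmetric measure $\Pi$ such that
$$R(s,s')=\rho\sqrt{ss'}\,\frac{\int c(\tau+u)\,\Pi(du)}{\int c(u)\,\Pi(du)},\qquad \tau=\log(s'/s).$$

We claim that $c(\tau+u)+c(\tau-u)\ge2c(\tau)c(u)$. By symmetry, assume $0\le u\le\tau$, and put $x=e^{-\tau/2}\le y=e^{-u/2}$. The difference of the two sides, divided by $x$, is affine in $x^2$. At $x=0$ it equals $\frac32(y+1/y)-3c(u)\ge0$. At $x=y$ it equals $(1-y^2)^3/y\ge0$. This proves the claim.

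It follows that $\alpha R(s,s')\ge\frac23\sqrt{ss'}\,c(\tau)$, with equality at $s=s'$. The expression $\frac23\sqrt{ss'}\,c(\tau)+s'^2/(3s)-s'$ equals $0$ for $s'\le s$, and equals $(s'-s)^3/(3ss')$ for $s'>s$. This proves the inequality. Since $R(s,s')\le s'$, letting $s'\to0$ gives $\alpha\ge1$. □
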